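\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\FY}{\mathscr{F}^{Y^\e}}
\allowdisplaybreaks

\begin{document}

\title[A short proof of filter convergence]{A short proof of filter convergence for dissipative slow-fast systems with L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Qiao's theorem that the nonlinear filter of a slow-fast jump diffusion approaches the homogenized filter. As in that theorem, the slow coefficients are bounded and Lipschitz, the fast equation is strictly dissipative, both diffusion matrices are nondegenerate, and signal and observation are independent under the reference measure. The sensor function is bounded and the jump intensity satisfies a square integrability bound; both are only Borel measurable. We first prove an averaging principle at finitely many times. Convergence of the filter then follows from one series and dominated convergence, without the Zakai equation. An example shows that the independence cannot be dropped.
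\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$ and $0<\e\le1$. On a probability space $(\Omega,\mathscr F,\mP)$ take Brownian motions $V,W$ in $\mR^n,\mR^m$ and Poisson random measures $N_1,N_2^\e$ with marks in a space $\mU$ and $\sigma$-finite intensities $\dif t\,\nu_1(\dif u)$, $\e^{-1}\dif t\,\nu_2(\dif u)$. These four noises are independent. We write $(\sS_t)$ for their augmented filtration and put $\sS=\sS_T$. A tilde denotes compensation, and $\mU_1,\mU_2,\mU_3$ are measurable subsets of $\mU$. The signal starts at a fixed point $(x_0,z_0)$ and solves
\begin{equation}\label{sys}
\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t,Z^\e_t)\dif V_t+\int_{\mU_1}f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,Z^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t+\int_{\mU_2}f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u).
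\end{aligned}
\end{equation}
The observation is the $\mR^d$-valued process
\begin{equation}\label{obs}
Y^\e_t=B_t+\int_0^th(X^\e_s,Z^\e_s)\dif s+\int_0^t\!\!\int_{\mU_3}f_3(s,u)\,\dif\tilde N_\lambda+\int_0^t\!\!\int_{\mU\setminus\mU_3}g_3(s,u)\,\dif N_\lambda .
\end{equation}
Conditionally on $\sS$, the process $B$ is a Brownian motion and $N_\lambda$ is an independent Poisson random measure with intensity $\lambda(s,X^\e_s,u)\dif s\,\nu_3(\dif u)$. Here $0<\lambda<1$, the measure $\nu_3$ is $\sigma$-finite, $\nu_3(\mU\setminus\mU_3)<\infty$, and all coefficients are Borel. The filter is $\pi^\e_t(\psi)=\mE[\psi(X^\e_t)\mid\FY_t]$, where $(\FY_t)$ is the augmented filtration of $Y^\e$. The homogenized filter $\pi^0_t$, defined in Section \ref{s:fil}, feeds the same data $Y^\e$ into the averaged model.

Qiao's theorem \cite[Theorem 5.3]{Q} says that $\pi^\e_t$ converges weakly to $\pi^0_t$. Since $\pi^0_t$ depends on $\e$ through the data, this means, as in the proof given there, that $\pi^\e_t(\psi)-\pi^0_t(\psi)\to0$ in distribution for $\psi\in C_b^2(\mR^n)$. Under a subset of the hypotheses of \cite{Q} we prove that
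\[
\lim_{\e\to0}\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|=0\qquad\text{for all $t\in[0,T]$ and all bounded Borel $\psi$.}
\]
The hypotheses are Assumptions 1--4 below (Lipschitz, boundedness, dissipativity, ellipticity and integrability conditions) and the independence of signal and observation under the reference measure. In \cite{Q} the last property results from assuming $N_\lambda$ independent of the signal noises. We treat that setting with the definitions of \cite{Q} unchanged. We also treat an $N_\lambda$ that depends on the signal, for which two terms have to be added to the likelihood.

Several methods are known for results of this kind. Qiao follows the weak convergence method of Kushner \cite{Ku}. The signal is averaged by means of a corrector, the Zakai equation is derived, and its measure-valued solutions are shown to be tight. One then passes to the limit in its stochastic integrals and applies a uniqueness theorem to the limit equation. For diffusions, Kleptsina, Liptser and Serebrovski \cite{KLS} use convergence in total variation, and Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} obtain a rate from backward doubly stochastic equations. Closest to our method is the work of Papanicolaou and Spiliopoulos \cite{PS}, who use an independent copy of the signal. They consider diffusions with smooth fast coefficients and Lipschitz $h$, and draw on existing homogenization theory. The later paper \cite{Q2} allows correlated L\'evy noises, but there $\sigma_1$ and $h$ do not depend on the fast variable.

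Our proof rests on the observation that only the finite-dimensional distributions of the signal matter. The mean square distance between the unnormalized filters is bounded by a series whose $k$-th term involves the signal at $k+1$ times (Lemma \ref{series}). The series is dominated by an exponential series, so averaging at finitely many distinct times (Theorem \ref{fdd}) finishes the proof. We prove that averaging statement directly from the contraction of the fast equation. No corrector, filtering equation, measure-valued tightness or negative moment is used. Lemmas \ref{smooth} and \ref{ac} serve only to admit discontinuous $h,\lambda,\psi$, and a reader content with Lipschitz functions can skip them.

The ingredients have earlier sources. The series is the squared norm of the multiple integral expansion of the filter, due in the Brownian case to Mitter and Ocone \cite{MO,O}; see also \cite{LMR}. We compute it with an independent copy, the device used in \cite{PS}. Freezing the slow variable on a short interval is Khasminskii's idea \cite{Kh}. Lemma \ref{smooth} is a version of the method of Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR,R}. Our contribution is to combine them into this proof.

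Section \ref{s:pre} collects tools and Section \ref{s:sys} treats the signal. The filters are defined in Section \ref{s:fil} and compared in Section \ref{s:con}. Section \ref{s:ex} contains the example and Section \ref{s:end} concludes. Constants $C$ may change from line to line and never depend on $\e$. The Lebesgue measure of a set $A$ is written $|A|$.

\section{Preliminary}\label{s:pre}

We first state three classical results.

\begin{theorem}[Aldous \cite{A}]\label{aldous}
Let $\xi^\e$ be c\`adl\`ag $\mR^n$-valued processes on $[r,T]$. Suppose that $\mE|\xi^\e_r|^2\le C$ and that $\mE|\xi^\e_{\tau'}-\xi^\e_\tau|^2\le C\delta$ for all $\delta>0$ and all stopping times $r\le\tau\le\tau'\le(\tau+\delta)\wedge T$. Then their laws are tight in $D([r,T],\mR^n)$.
\end{theorem}

By Fatou's lemma, the limit points in this theorem have no fixed jump times.

\begin{theorem}[{\cite[\S IV.9]{IW}, \cite[\S III.2]{JS}, \cite{K}}]\label{mp}
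Let $b$, $\sigma$ and $x\mapsto f(x,\cdot)\in L^2(\mU_1,\nu_1)$ be bounded and Lipschitz on $\mR^n$. Then
\[
\dif\xi_t=b(\xi_t)\dif t+\sigma(\xi_t)\dif V_t+\int_{\mU_1}f(\xi_{t-},u)\tilde N_1(\dif t,\dif u)
\]
has a unique strong solution from each initial point. It is a Markov process whose semigroup preserves bounded Lipschitz functions. Put
\[
\cL g=b\cdot\nabla g+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2g)+\int_{\mU_1}\big[g(\cdot+f)-g-f\cdot\nabla g\big]\dif\nu_1 .
\]
If $\xi$ is c\`adl\`ag on $[r,T]$ and $g(\xi_t)-\int_r^t\cL g(\xi_s)\dif s$ is a martingale for all $g\in C_c^\infty(\mR^n)$, then $\xi$ is Markov with this semigroup.
\end{theorem}

Let $\mV$ be the disjoint union of $\{1,\dots,d\}$, with counting measure, and $\mU$, with the measure $\nu_3$. We write $a\in L^2([0,T]\times\mV)$ as a pair $(a'(s),a''(s,u))$ with $a'(s)\in\mR^d$. The inner product of $L^2([0,t]\times\mV)$ is denoted by $\langle\cdot,\cdot\rangle_t$.

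\begin{theorem}\label{gir}
Under a probability $\mQ$, let $w$ be a Brownian motion in $\mR^d$ and $N$ an independent Poisson random measure with intensity $\dif s\,\nu_3(\dif u)$. For nonrandom $a\in L^2([0,T]\times\mV)$ let $\cE(a)$ be the stochastic exponential of $\int a'\cdot\dif w+\iint a''\dif\tilde N$. It is a square integrable martingale, and
\begin{equation}\label{cov}
\mE^{\mQ}[\cE_t(a)\cE_t(b)]=\exp\langle a,b\rangle_t .
\end{equation}
If $a''>-1$, then $\cE_T(a)>0$. In that case, under $\cE_T(a)\mQ$, the process $w-\int a'\dif s$ is a Brownian motion and $N$ is an independent Poisson random measure with intensity $(1+a'')\dif s\,\nu_3(\dif u)$.
\end{theorem}

Formula \eqref{cov} follows from It\^o's product rule, and the last assertion is Girsanov's theorem \cite[\S III.3]{JS}.

We also need an elementary smoothing lemma. Below, $\gamma,\gamma',\gamma''$ denote standard Gaussian vectors independent of each other and of everything else.

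\begin{lemma}\label{smooth}
Let $U$ be a random vector in $\mR^k$. Suppose that for each $\theta\in(0,1]$ there is a random vector $U^\theta$ with $\mE|U-U^\theta|\le C_0\theta$ which, conditionally on some $\sigma$-field, is Gaussian with covariance at least $\theta I/C_0$. Then, for Borel $f$ with $|f|\le1$ and $\kappa\in(0,1]$,
\[
|\mE f(U)-\mE f(U+\kappa\gamma)|\le C\kappa^{1/3},
\]
where $C$ depends only on $C_0$ and $k$.
\end{lemma}

\begin{proof}
If $G$ is Gaussian with covariance at least $c^2I$, differentiating its density shows that $y\mapsto\mE f(G+y)$ is Lipschitz with constant $1/c$. Use this for $G=\kappa\gamma$ and $G=\kappa\gamma/2$ to replace $U$ by $U^\theta$, and then conditionally for $G=U^\theta$. The result is
\[
|\mE f(U+\kappa\gamma)-\mE f(U+\kappa\gamma/2)|\le C\big(\theta/\kappa+\kappa/\sqrt\theta\big).
\]
Take $\theta=\kappa^{4/3}$ and sum over $\kappa,\kappa/2,\kappa/4,\dots$. This proves the claim for continuous $f$, and continuous functions determine the total variation norm.
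\end{proof}

\section{Convergence of the system (\ref{sys})}\label{s:sys}

\subsection{The fast-slow equation}

The following assumptions hold throughout. Each is contained in the assumption with the same number in \cite{Q}. Matrices carry the Hilbert--Schmidt norm.

\medskip\noindent{\bf Assumption 1.} The maps $b_1$, $\sigma_1$ and $x\mapsto f_1(x,\cdot)\in L^2(\mU_1,\nu_1)$ are bounded and Lipschitz. The map $b_2$ is continuous with linear growth. For some nonnegative constants $L_{b_2},\bar L_{b_2},L_{\sigma_2}$ and some $L\in L^2(\mU_2,\nu_2)$, we have $|f_2(0,0,u)|\le L(u)$ and
\begin{align*}
|b_2(x,z)-b_2(x',z)|&\le L_{b_2}|x-x'|,\\
\langle z-z',b_2(x,z)-b_2(x,z')\rangle&\le-\bar L_{b_2}|z-z'|^2,\\
\|\sigma_2(x,z)-\sigma_2(x',z')\|^2&\le L_{\sigma_2}(|x-x'|^2+|z-z'|^2),\\
|f_2(x,z,u)-f_2(x',z',u)|&\le L(u)(|x-x'|+|z-z'|).
\end{align*}

\noindent{\bf Assumption 2.} There is a function $\alpha_1>0$ with $\langle\sigma_2(x,z)v,v\rangle\ge\sqrt{\alpha_1(x)}|v|^2$, and
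\[
M:=2\bar L_{b_2}-L_{b_2}-L_{\sigma_2}-2\int_{\mU_2}L^2\dif\nu_2>0 .
\]

\noindent{\bf Assumption 3.} There is $l>0$ with $\langle\sigma_1(x,z)v,v\rangle\ge l|v|^2$. In particular $\sigma_1\sigma_1^{\top}\ge l^2I$.
\medskip

The coefficients of \eqref{sys} are continuous, grow at most linearly and satisfy a one-sided Lipschitz condition, so there is a unique strong solution \cite{GK}. Since the slow coefficients are bounded,
\begin{equation}\label{slow}
\mE\sup_{t\le T}|X^\e_t|^2\le C,\qquad \mE|X^\e_{\tau'}-X^\e_\tau|^2\le C\delta
\end{equation}
for stopping times $\tau\le\tau'\le(\tau+\delta)\wedge T$.

\subsection{The fast equation}

Let $\Delta$ denote the difference of the values at $(x,z)$ and $(x',z')$. Assumption 1 gives
\[
2\langle z-z',\Delta b_2\rangle+\|\Delta\sigma_2\|^2+\int_{\mU_2}|\Delta f_2|^2\dif\nu_2\le-M|z-z'|^2+C|x-x'|^2 .
\]
If $(x',z')=(0,0)$, removing the $\Delta$'s changes the left side by at most $C(1+|x|+|z|)$. The resulting expression is therefore at most $-\frac M2|z|^2+C(1+|x|^2)$.

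Let $Z,Z'$ solve the second equation of \eqref{sys} on $[r,s]$, with $X^\e$ replaced by adapted c\`adl\`ag inputs $\xi,\xi'$. It\^o's formula for $e^{Mv/\e}|Z_v-Z'_v|^2$ and $e^{Mv/(2\e)}|Z_v|^2$ turns these two bounds into
\begin{align}
\mE|Z_s-Z'_s|^2&\le e^{-M(s-r)/\e}\,\mE|Z_r-Z'_r|^2+C\sup_{r\le v\le s}\mE|\xi_v-\xi'_v|^2,\label{contr}\\
\mE|Z_s|^2&\le\mE|Z_r|^2+C\Big(1+\sup_{r\le v\le s}\mE|\xi_v|^2\Big),\label{mom}
\end{align}
with $C$ independent of $r$ and $s$. In particular $\mE|Z^\e_s|^2\le C$ on $[0,T]$.

Let $Z^{x,z}_t$, $t\ge0$, be the solution with $\e=1$, constant input $x$ and initial value $z$.

\begin{lemma}\label{frozen}
For each $x$ this Markov process has a unique invariant probability measure $\bar p(x,\cdot)$. Write $\bar F(x)=\int F(x,z)\bar p(x,\dif z)$. If $F$ is bounded and Lipschitz, then so is $\bar F$, and
\[
|\mE F(x,Z^{x,z}_t)-\bar F(x)|\le Ce^{-Mt/2}(1+|x|+|z|).
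\]
\end{lemma}

\begin{proof}
The laws with finite second moment form a complete space for the Wasserstein distance $\mathcal W_2$. By \eqref{contr} and \eqref{mom}, the transition operators act on it as commuting contractions with ratios $e^{-Mt/2}$. Hence they have a common fixed point $\bar p(x,\cdot)$. The law of $Z^{x,z}_t$ converges to it for every $z$, so there is no other invariant probability measure. Letting $t\to\infty$ in \eqref{mom} and \eqref{contr}, with initial value $0$, gives
\[
\int|z|^2\bar p(x,\dif z)\le C(1+|x|^2),\qquad \mathcal W_2(\bar p(x,\cdot),\bar p(x',\cdot))\le C|x-x'| .
\]
The second bound shows that $\bar F$ is Lipschitz. The first gives $\mathcal W_2(\delta_z,\bar p(x,\cdot))\le C(1+|x|+|z|)$, and the contraction yields the stated estimate.
\end{proof}

On an interval $[s-\delta,s]\subset[0,T]$, let $\hat Z$ solve the fast equation with the constant input $X^\e_{s-\delta}$, starting from $Z^\e_{s-\delta}$. By \eqref{slow} and \eqref{contr},
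\begin{equation}\label{freeze}
\mE|X^\e_v-X^\e_{s-\delta}|^2+\mE|Z^\e_v-\hat Z_v|^2\le C\delta,\qquad s-\delta\le v\le s .
\end{equation}

\begin{lemma}\label{mix}
If $F$ is bounded and Lipschitz and $0\le r<s\le T$, then
\[
\lim_{\e\to0}\mE\big|\mE[F(X^\e_s,Z^\e_s)-\bar F(X^\e_s)\mid\sS_r]\big|=0 .
\]
\end{lemma}

\begin{proof}
Take $0<\delta\le s-r$. By \eqref{freeze}, replacing $(X^\e_s,Z^\e_s)$ by $(X^\e_{s-\delta},\hat Z_s)$ costs at most $C\sqrt\delta$. Given $\sS_{s-\delta}$, the variable $\hat Z_s$ has the law of $Z^{x,z}_{\delta/\e}$ with $(x,z)=(X^\e_{s-\delta},Z^\e_{s-\delta})$. Lemma \ref{frozen} thus bounds the quantity in question by $C(\sqrt\delta+e^{-M\delta/(2\e)})$. Let $\e\to0$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{ac}
For each $s\in(0,T]$, we have $\sup_\e\mP((X^\e_s,Z^\e_s)\in A)\to0$ as $|A|\to0$, where $A$ ranges over the Borel subsets of $\mR^{n+m}$.
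\end{lemma}

\begin{proof}
The function $\inf_{z,|v|=1}\langle\sigma_2(x,z)v,v\rangle$ is positive and Lipschitz in $x$, hence bounded away from zero on balls. Replace $x$ in $\sigma_2(x,z)$ by its projection onto the ball of radius $R$. This preserves the assumptions and, by \eqref{slow}, alters the solution with probability at most $C/R^2$. So we may assume $\sigma_2\sigma_2^{\top}\ge cI$ with $c>0$. We check that Lemma \ref{smooth} applies to two vectors, with $C_0$ independent of $\e$.

{\bf Step 1.} Let $U=X^\e_s$. Put $r=s-s\theta$, take $\hat Z$ on $[r,s]$, and set
\[
U^\theta=X^\e_r+\int_r^s\sigma_1(X^\e_r,\hat Z_v)\dif V_v+\int_r^s\!\!\int_{\mU_1}f_1(X^\e_r,u)\tilde N_1(\dif v,\dif u).
\]
The boundedness of $b_1$, the It\^o isometry and \eqref{freeze} give $\mE|U-U^\theta|^2\le C\theta^2$. Given $\sS_r,W,N_1,N_2^\e$, the path $\hat Z$ is known, so $U^\theta$ is Gaussian with covariance at least $l^2s\theta I$.

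{\bf Step 2.} Let $U=(X^\e_s/\sqrt\e,Z^\e_s)$. Put $r=s-\e s\theta$. Define $U^\theta$ by deleting both drifts on $[r,s]$ and evaluating the other coefficients there at $(X^\e_r,Z^\e_r)$. Linear growth and the moment bounds give $\mE|X^\e_v-X^\e_r|^2+\mE|Z^\e_v-Z^\e_r|^2\le C\theta$ on $[r,s]$. Hence the stochastic integrals contribute at most $C\e^{-1}(s-r)\theta\le C\theta^2$ to $\mE|U-U^\theta|^2$. The drifts contribute at most $C\e^{-2}(s-r)^2\le C\theta^2$. Given $\sS_r,N_1,N^\e_2$, the vector $U^\theta$ is Gaussian with covariance at least $(l^2\wedge c)s\theta I$.

{\bf Step 3.} Let $g(x)=1\wedge(\kappa^{-m}|A_x|)$, where $A_x=\{z:(x,z)\in A\}$. We use in turn Step 2, the bound $\kappa^{-m}$ on the density of $\kappa\gamma'$, Step 1, and the bound $\kappa^{-n}$ on the density of $\kappa\gamma''$:
\begin{align*}
\mP((X^\e_s,Z^\e_s)\in A)&\le C\kappa^{1/3}+\mP\big((X^\e_s+\sqrt\e\kappa\gamma,\,Z^\e_s+\kappa\gamma')\in A\big)\\
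&\le C\kappa^{1/3}+\mE g(X^\e_s+\sqrt\e\kappa\gamma)\\
&\le 2C\kappa^{1/3}+\mE g(X^\e_s+\sqrt\e\kappa\gamma+\kappa\gamma'')\\
&\le2C\kappa^{1/3}+\kappa^{-n-m}|A| .
\end{align*}
Let $|A|\to0$ and then $\kappa\to0$.
\end{proof}

\subsection{The average equation}

By Lemma \ref{frozen}, $\bar b_1$ and $\overline{\sigma_1\sigma_1^{\top}}$ are bounded and Lipschitz. So is $\bar\sigma_1:=(\overline{\sigma_1\sigma_1^{\top}})^{1/2}$, because the square root is Lipschitz on symmetric matrices bounded below by $l^2I$. Theorem \ref{mp} therefore applies to
\[
\dif X^0_t=\bar b_1(X^0_t)\dif t+\bar\sigma_1(X^0_t)\dif V_t+\int_{\mU_1}f_1(X^0_{t-},u)\tilde N_1(\dif t,\dif u),\qquad X^0_0=x_0 .
\]
Call its generator $\bar\cL$ and its semigroup $P_t$. For $g\in C_c^\infty$, Taylor's formula and Assumption 1 show that $\bar\cL g$ is bounded and continuous.

\begin{theorem}\label{fdd}
Under Assumptions 1--3, for $0<s_1<\dots<s_k\le T$ and bounded Borel functions $F_1,\dots,F_k$ on $\mR^{n+m}$,
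\[
\lim_{\e\to0}\mE\prod_{i=1}^kF_i(X^\e_{s_i},Z^\e_{s_i})=\mE\prod_{i=1}^k\bar F_i(X^0_{s_i}).
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} Let $F$ be bounded and Lipschitz, let $r<s$, and let $\chi^\e$ be $\sS_r$-measurable and uniformly bounded. We claim that
\begin{equation}\label{step}
\mE\big[\chi^\e\big(F(X^\e_s,Z^\e_s)-P_{s-r}\bar F(X^\e_r)\big)\big]\to0 .
\end{equation}
By linearity we may assume $1\le\chi^\e\le2$. By \eqref{slow} and Theorem \ref{aldous}, the laws of $X^\e|_{[r,T]}$ under the probabilities $\chi^\e\mP/\mE\chi^\e$ are tight, and their limit points have no fixed jump times.

For $g\in C_c^\infty$, the function $G=b_1\cdot\nabla g+\frac12\operatorname{tr}(\sigma_1\sigma_1^{\top}\nabla^2g)$ is bounded and Lipschitz. Let $r\le v<v'\le T$, and let $\Phi$ be a bounded continuous function of finitely many values of $X^\e$ on $[r,v]$. By It\^o's formula,
\begin{multline*}
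\mE\Big[\chi^\e\Phi\Big(g(X^\e_{v'})-g(X^\e_v)-\int_v^{v'}\bar\cL g(X^\e_t)\dif t\Big)\Big]\\
=\int_v^{v'}\mE\big[\chi^\e\Phi\big(G(X^\e_t,Z^\e_t)-\bar G(X^\e_t)\big)\big]\dif t .
\end{multline*}
This tends to $0$ by Lemma \ref{mix}. So every limit point as $\e\to0$ solves the martingale problem for $\bar\cL$, and is Markov with semigroup $P_t$ by Theorem \ref{mp}. Hence $\mE[\chi^\e(\bar F(X^\e_s)-P_{s-r}\bar F(X^\e_r))]\to0$. Another use of Lemma \ref{mix} gives \eqref{step}.

{\bf Step 2.} For Lipschitz $F_i$ we use induction on $k$. The case $k=1$ is \eqref{step} with $r=0$. For $k>1$, take $r=s_{k-1}$ and let $\chi^\e$ be the product of the first $k-1$ factors. By \eqref{step} we may delete the last factor on the left and replace $F_{k-1}$ by the bounded Lipschitz function $F_{k-1}(x,z)P_{s_k-s_{k-1}}\bar F_k(x)$. By the Markov property of $X^0$, the same operation leaves the right side unchanged.

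{\bf Step 3.} Let the $F_i$ be Borel with $|F_i|\le1$. Let $\mu^\e_i$ be the law of $(X^\e_{s_i},Z^\e_{s_i})$, and put $\mu^0_i=\mP(X^0_{s_i}\in\dif x)\bar p(x,\dif z)$. Choose Lipschitz functions $F_{i,j}$, bounded by $1$, that converge to $F_i$ almost everywhere for the sum of $\mu^0_i$ and Lebesgue measure. They converge in Lebesgue measure on every ball. Lemma \ref{ac} and the second moment bounds then give
\[
\lim_{j\to\infty}\sum_{i=1}^k\sup_{0\le\e\le1}\int|F_i-F_{i,j}|\dif\mu^\e_i=0 .
\]
This sum bounds the change in either expectation when each $F_i$ is replaced by $F_{i,j}$, so Step 2 completes the proof.
\end{proof}

\section{Nonlinear filtering problems}\label{s:fil}

Our last assumption follows from Assumption 4 of \cite{Q}. Assumption 5 of \cite{Q} is not needed.

\medskip\noindent{\bf Assumption 4.} The function $h$ is bounded and $f_3\in L^2([0,T]\times\mU_3,\dif s\,\nu_3)$. There is a function $\hat L$ with $\hat L(u)\le\lambda(s,x,u)$ for $u\in\mU_3$ and $\int_{\mU_3}(1-\hat L)^2\dif\nu_3<\infty$.
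\medskip

Put $\eta(s,x)=\int_{\mU_3}f_3(s,u)(1-\lambda(s,x,u))\nu_3(\dif u)$. The likelihood involves a function $c(s,x)$ and a set $\mU'$, and we treat two cases at once.

\smallskip
{\bf Case A} (the setting of \cite{Q}). The measure $N_\lambda$ is independent of the signal noises, $c=0$ and $\mU'=\mU_3$.\footnote{In \cite{Q}, $N_\lambda$ is specified by its compensator. The conditional description after \eqref{obs} follows whenever $N_\lambda$ shares no jump times with $N_1,N_2^\e$, and so in particular under independence. Indeed, for simple $\phi\ge0$ supported on a set of finite measure, the bounded martingale $\exp\{-\iint\phi\,\dif N_\lambda+\iint(1-e^{-\phi})\lambda\,\dif s\,\dif\nu_3\}$ is orthogonal to the exponential martingales of $V,W,B,N_1,N_2^\e$. It therefore has conditional mean $1$ given these noises.}

{\bf Case B.} No such independence is assumed, $c=\eta$ and $\mU'=\mU$.
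\smallskip

Set $\bar B_t=B_t+\int_0^t[h(X^\e_s,Z^\e_s)+c(s,X^\e_s)]\dif s$, and define random elements of $L^2([0,T]\times\mV)$ by
\begin{align*}
a^\e&=\big(h(X^\e_s,Z^\e_s)+c(s,X^\e_s),\ (\lambda(s,X^\e_s,u)-1)1_{\mU'}(u)\big),\\
a^0&=\big(\bar h(X^0_s)+c(s,X^0_s),\ (\lambda(s,X^0_s,u)-1)1_{\mU'}(u)\big).
\end{align*}
Whatever the values of the signal, they have a nonrandom envelope:
\begin{equation}\label{env}
|a^\e|,\,|a^0|\le q,\qquad q\in L^2([0,T]\times\mV).
\end{equation}
Indeed, take $q=1-\hat L$ on $\mU_3$, $q=1$ on $\mU\setminus\mU_3$, and
\[
q(s,i)=\|h\|_\infty+\|f_3(s,\cdot)\|_{L^2(\mU_3)}\|1-\hat L\|_{L^2(\mU_3)},\qquad 1\le i\le d .
\]

For $\alpha\in\{\e,0\}$ let $\Lambda^\alpha_t=\cE_t(a^\alpha)$, formed conditionally on $\sS$ with $(w,N)=(\bar B,N_\lambda)$. In Case A these are the exponentials $\Lambda^\e_t$ and $\bar\Lambda_t$ of \cite{Q}. Put $\dif\mP^\e=(\Lambda^\e_T)^{-1}\dif\mP$, and write $\mE^\e$ for the corresponding expectation.

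Apply Theorem \ref{gir} conditionally on $\sS$. It shows that $\mP^\e$ is a probability equal to $\mP$ on $\sS$. Under $\mP^\e$, the process $\bar B$ is a Brownian motion and $N_\lambda|_{\mU'}$ is a Poisson random measure with intensity $\dif s\,\nu_3$; they are independent of each other and of $\sS$. Outside $\mU'$, the measure $N_\lambda$ keeps its conditional law and its conditional independence of the rest. Define
\[
\rho^\alpha_t(\psi)=\mE^\e[\psi(X^\alpha_t)\Lambda^\alpha_t\mid\FY_t],\qquad \pi^\alpha_t(\psi)=\frac{\rho^\alpha_t(\psi)}{\rho^\alpha_t(1)},\qquad\alpha\in\{\e,0\}.
\]
The denominators are positive. By Bayes' formula, $\pi^\e_t$ is the filter of the introduction and $\rho^\e_t(1)$ is the density of $\mP$ with respect to $\mP^\e$ on $\FY_t$. The \emph{homogenized filter} is $\pi^0_t$.

\begin{lemma}\label{indep}
In both cases,
\begin{equation}\tag{I}\label{I}
\sO:=\sigma(Y^\e,\bar B,N_\lambda|_{\mU'})\ \text{ is independent of $\sS$ under $\mP^\e$.}
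\end{equation}
\end{lemma}

\begin{proof}
Changing the compensator in \eqref{obs} gives
\[
Y^\e_t=\bar B_t+\int_0^t(\eta-c)(s,X^\e_s)\dif s+\int_0^t\!\!\int_{\mU_3}f_3\,(\dif N_\lambda-\dif s\,\dif\nu_3)+\int_0^t\!\!\int_{\mU\setminus\mU_3}g_3\,\dif N_\lambda .
\]
In Case B this is a function of $(\bar B,N_\lambda)$, and that pair is independent of $\sS$. In Case A the conditional intensity $\lambda(s,X^\e_s,u)\dif s\,\nu_3(\dif u)=\mE[N_\lambda(\dif s,\dif u)\mid\sS]$ is nonrandom, by the assumed independence. Hence $\int_0^t\eta(s,X^\e_s)\dif s$ is nonrandom, and so is the conditional $\mP^\e$-law of $(\bar B,N_\lambda)$ given $\sS$. The conclusion follows as in Case B.
\end{proof}

\section{Convergence of nonlinear filterings}\label{s:con}

Fix $t\in(0,T]$ and a bounded Borel function $\psi$. For $\alpha\in\{\e,0\}$ and $k\ge0$ put
\[
K^\alpha_k(y_1,\dots,y_k)=\mE\big[\psi(X^\alpha_t)\,a^\alpha(y_1)\cdots a^\alpha(y_k)\big],\qquad y_i\in[0,t]\times\mV .
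\]
Norms and inner products of these kernels are taken in $L^2(([0,t]\times\mV)^k)$, which is $\mR$ for $k=0$.

\begin{lemma}\label{series}
In both cases,
\[
\mE^\e|\rho^\e_t(\psi)-\rho^0_t(\psi)|^2\le\sum_{k=0}^\infty\frac1{k!}\|K^\e_k-K^0_k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $R^\alpha=\mE^\e[\psi(X^\alpha_t)\cE_t(a^\alpha)\mid\sO]$. By \eqref{I}, it is obtained by integrating out the signal with $(\bar B,N_\lambda)$ held fixed. A product $R^\alpha R^\beta$ is thus an integral over two independent copies of the signal; we mark the second copy with a check. Integrate first over $(\bar B,N_\lambda)$, using \eqref{cov}, and then expand the exponential:
\[
\mE^\e[R^\alpha R^\beta]=\mE\big[\psi(X^\alpha_t)\psi(\check X^\beta_t)\exp\langle a^\alpha,\check a^\beta\rangle_t\big]=\sum_{k=0}^\infty\frac1{k!}\langle K^\alpha_k,K^\beta_k\rangle .
\]
Fubini's theorem applies by \eqref{env}. So the series in the statement equals $\mE^\e|R^\e-R^0|^2$. Finally $\rho^\alpha_t(\psi)=\mE^\e[R^\alpha\mid\FY_t]$, and conditional expectation is a contraction in $L^2$.
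\end{proof}

\begin{theorem}\label{main}
Under Assumptions 1--4, in Case A and in Case B, for every $t\in[0,T]$ and every bounded Borel function $\psi$,
\[
\lim_{\e\to0}\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|=0 .
\]
In particular the difference tends to $0$ in distribution, and Case A contains \cite[Theorem 5.3]{Q}.
\end{theorem}

\begin{proof}
At $t=0$ both filters equal $\delta_{x_0}$, so let $t>0$. For almost every $(y_1,\dots,y_k)$, the time coordinates $s_i$ are distinct points of $(0,t)$ and the $q(y_i)$ are finite. Then $a^\e(y_i)=F_i(X^\e_{s_i},Z^\e_{s_i})$ and $a^0(y_i)=\bar F_i(X^0_{s_i})$, where the $F_i$ are bounded Borel functions that do not depend on $\e$. Theorem \ref{fdd}, at the times $s_1,\dots,s_k,t$, shows that $K^\e_k\to K^0_k$ almost everywhere. Moreover,
\[
|K^\e_k-K^0_k|\le2\|\psi\|_\infty\,q^{\otimes k},\qquad\sum_{k}\frac{\|q^{\otimes k}\|^2}{k!}=\exp\langle q,q\rangle_t<\infty .
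\]
By Lemma \ref{series} and dominated convergence, $\mE^\e|\rho^\e_t(\psi)-\rho^0_t(\psi)|^2\to0$.

To normalize, note that
\[
\rho^\e_t(1)\big(\pi^\e_t(\psi)-\pi^0_t(\psi)\big)=\rho^\e_t(\psi)-\rho^0_t(\psi)-\pi^0_t(\psi)\big(\rho^\e_t(1)-\rho^0_t(1)\big).
\]
Since $\rho^\e_t(1)$ is the density of $\mP$ on $\FY_t$, it follows that
\[
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|\le\mE^\e|\rho^\e_t(\psi)-\rho^0_t(\psi)|+\|\psi\|_\infty\mE^\e|\rho^\e_t(1)-\rho^0_t(1)|\to0 .\qedhere
\]
\end{proof}

\begin{remark}
The difference of the filters is bounded, so it also tends to $0$ in mean square. The independence assumed in Case A was used only to obtain \eqref{I}. Thus the theorem holds with $c=0$ and $\mU'=\mU_3$ whenever \eqref{I} does. With this choice it also holds for signal-dependent $N_\lambda$ if one conditions on the filtration of $(\bar B,N_\lambda|_{\mU_3})$ instead of that of $Y^\e$, because the analogue of \eqref{I} is then automatic. These are the processes that drive the Zakai equations in \cite{Q}.
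\end{remark}

\section{An example}\label{s:ex}

Let $n=m=d=1$, $x_0=z_0=0$ and
\[
\dif X^\e_t=(2+\sin Z^\e_t)\dif V_t,\qquad\dif Z^\e_t=-\e^{-1}Z^\e_t\dif t+\e^{-1/2}\dif W_t .
\]
Then $\bar p$ is the centred Gaussian law of variance $1/2$, and $X^0=\bar\sigma_1V$ with $\bar\sigma_1^2=4+\int\sin^2z\,\bar p(\dif z)>4$. Take $\mU=\mR$, $\mU_3=(-1,1)$, $\nu_3=\delta_1$, $f_3=0$, $g_3=1$ and $\lambda(x)=\frac12+\frac14\tanh x$. Assumptions 1--4 hold for every bounded Borel $h$, such as the threshold sensor $h(x,z)=1_{\{z>x\}}$. So Theorem \ref{main} applies in Case B.

The same model shows that the conclusion can fail if one keeps the formulas of Case A without \eqref{I}. Take $h=0$, $c=0$, $\mU'=\mU_3$ and $t>0$. Then $\Lambda^\e=\Lambda^0=1$ and $\pi^0_t(\psi)=\mE[\psi(X^0_t)\mid\FY_t]$. Let $J$ be the event that $Y^\e$ has no jump on $[0,t]$, and put $\Gamma(x)=\exp(-\int_0^t\lambda(x_s)\dif s)$. Then
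\[
\mE\big[1_J\big(\pi^\e_t(\psi)-\pi^0_t(\psi)\big)\big]=\mE\big[\big(\psi(X^\e_t)-\psi(X^0_t)\big)\Gamma(X^\e)\big].
\]
By the ergodic theorem, the brackets $[X^\e]_s$ and $[X^\e,X^0]_s$ converge in probability to $\bar\sigma_1^2s$ and $2\bar\sigma_1s$. By the martingale central limit theorem, $(X^\e,X^0)$ converges in law to a Brownian pair $(\xi,\xi')$ with variance rates $\bar\sigma_1^2$ and correlation $2/\bar\sigma_1<1$. For bounded continuous $\psi$, the right side therefore tends to $\mE[(\psi(\xi_t)-\psi(\xi'_t))\Gamma(\xi)]$. Gaussian integration by parts gives
\[
\mE[(\xi_t-\xi'_t)\Gamma(\xi)]=-(\bar\sigma_1^2-2\bar\sigma_1)\,\mE\Big[\Gamma(\xi)\int_0^ts\lambda'(\xi_s)\dif s\Big]<0 .
\]
Hence the limit is negative for $\psi(x)=R\tanh(x/R)$ with $R$ large. For this $\psi$, the bounded variable $\pi^\e_t(\psi)-\pi^0_t(\psi)$ does not tend to $0$ in distribution.

\section{Conclusions}\label{s:end}

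Given the envelope \eqref{env} and the independence \eqref{I}, convergence of the filter reduces to averaging of the signal at finitely many times. The dynamics of \eqref{sys} enter only through Theorem \ref{fdd}, so Section \ref{s:con} applies to any other signal for which the conclusion of that theorem holds. The result concerns a fixed time $t$, and we do not claim a rate of convergence.

\end{document}
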